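\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,titlesec}

\titleformat{\section}[block]{\large\bfseries\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}[block]{\normalsize\itshape}{\thesubsection.}{0.5em}{}
\titleformat{\subsubsection}[block]{\normalsize\itshape\centering}{\thesubsubsection.}{0.5em}{}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thesubsubsection}{\Alph{subsection}.\arabic{subsubsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}

\title{\textbf{Tree-based synthetic controls without an outcome model:\\
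The exact value of a donor pool}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how much control units reveal about a counterfactual when no model links them to the treated unit. The joint law of the untreated outcomes may change at the treatment date, provided that events of probability $p$ before have probability at most $\rho(p)$ afterwards, for a concave function $\rho$. If one of $n$ units is treated at random, the minimax mean absolute error for the average effect on an outcome in $[0,1]$, and for the whole counterfactual distribution function, converges in long panels to exactly
\[
\frac1n\sum_{k=1}^n\rho\bigl(\Prob(\mathrm{Bin}(n,\half)\ge k)\bigr)-\frac12 .
\]
We also find the order of the sampling error. The optimal estimator reweights the past of the treated unit by boosting trees with one split. It can need exponentially fewer controls than any linear synthetic control. Variants require no tuning or allow the treated unit to be selected on its outcomes.
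\end{abstract}

\section{Introduction}\label{sec:intro}

Many policies affect a single country, region or firm, and they are rarely the only thing that changes when they are introduced. Comparative case studies bring in untreated units to account for the other changes. The leading tool is the synthetic control method of \citet{AG} and \citet{ADH}, which learns a relationship between the treated unit and its controls before the intervention and carries it forward. The case for doing so meets three difficulties.

First, the usual justification is a linear factor model, which the researcher may have no reason to believe. Second, a flexible learner does not by itself supply another justification. \citet{MN} replace the linear regression by a random forest and prove consistency when the untreated panel is stationary. As they note, a before--after comparison is then consistent as well, so it remains open what a nonparametric method achieves when the environment does change. Third, donor pools are small. The one in \citet{MN} has eleven countries, and a limit theorem in the number of units does not tell us what eleven controls are worth.

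Several papers weaken linearity. \citet{AI} prove consistency in a nonparametric factor model under smoothness, a rank condition and strict overlap. \citet{Feng} and \citet{DHZ} study smooth models with latent heterogeneity of low dimension and obtain inference for effects averaged over many treated units. \citet{Gunsilius} recovers counterfactual distributions by combining quantile functions of the controls. Among approaches without an outcome model, \citet{Bottmer} study bias and variance under random assignment, and \citet{Chen} shows that, on average over treatment dates, synthetic controls predict almost as well as the best convex combination of the controls. That combination may itself be poor. To our knowledge, the best accuracy attainable without an outcome model, as a function of how much the environment may change, has not been determined.

We start from a distinctive feature of the method of \citet{MN}: its counterfactual is an average of the treated unit's own pre-treatment outcomes, and the controls only decide which periods count. This suggests an assumption about periods instead of one about regressions. We require that what is likely after the intervention, absent treatment, was not too unlikely before it. Nothing is assumed about factors, smoothness, or the stability of any regression. In return, our guarantees hold on average over the treated unit, or for all but a few units. We show that some such qualification is unavoidable.

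Our main result solves this problem for every degree of overlap between the two periods and every number of controls. In long panels the minimax error is given by a closed formula, and in finite panels we determine it up to constants. If probabilities can grow by at most a factor $\kappa$, consistency requires many more than $\kappa$ pre-treatment periods, but the number of controls need only be large relative to $\log\kappa$. Linear synthetic controls need it to be large relative to $\kappa$. This confirms the concern of \citet{MN} about interactions. On the other hand, a perfectly estimated nonparametric regression on all controls can be badly biased for every unit when $\kappa=2$. The optimal method uses trees to balance periods, and it does not fit the treated unit at all.

The weights we use come from learning theory. Their binomial form goes back to \citet{Cover} and to the boost-by-majority algorithm of \citet{Freund}. Our Lemma~\ref{lem:votes} is a version of the drifting-game argument of \citet{Schapire} and \citet{LS}, combined with the duality used by \citet{MO}. Regret bounds that adapt to the comparator, as Theorem~\ref{thm:universal} does, appear in \citet{LS} and \citet{Negrea}. In a footnote, \citet{Chen} mentions that online learning could be run across units, and sets the idea aside because units have no natural order. Time weights fitted on the controls are used by \citet{SDID}. What we add is that boosting across units turns overlap into an absolute bound on the counterfactual error, and that this bound is exactly minimax, even against estimators that know the joint law of the controls in both periods.

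Section~\ref{sec:method} sets up the problem, describes the method and states its guarantees. Section~\ref{sec:inference} treats placebo inference, Section~\ref{sec:compare} considers existing methods, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}.

\section{Synthetic Control Methods}\label{sec:method}

\subsection{Framework}

There are $n$ units, $T_0\ge2$ pre-treatment periods and $T_1=T-T_0\ge1$ post-treatment periods. Let $Z_{it}\in\R$ be the untreated outcome of unit $i$, and write $Z_t=(Z_{1t},\dots,Z_{nt})$. One unit $I$ is treated. We observe $I$ and all $Z_{it}$, except that for $t>T_0$ the entry $Z_{It}$ is replaced by an arbitrary treated outcome $Y^1_t$. Our targets are the counterfactual distribution function $G_I$ and the average effect $\tau$, where
\[
G_i(y)=\frac1{T_1}\sum_{t>T_0}\one\{Z_{it}\le y\},\qquad
\tau=\frac1{T_1}\sum_{t>T_0}(Y^1_t-Z_{It}).
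\]
Whenever we discuss $\tau$, outcomes lie in $[0,1]$. An estimator $\hat G$ then gives $\hat\tau=T_1^{-1}\sum_{t>T_0}Y^1_t-\int_0^1(1-\hat G(y))\,dy$, and $|\hat\tau-\tau|\le\|\hat G-G_I\|_\infty$.

Let $P$ and $Q$ be the averages of the laws of $Z_t$ over $t\le T_0$ and $t>T_0$. An \emph{overlap function} is a continuous, concave, nondecreasing map $\rho\colon[0,1]\to[0,1]$ with $\rho(1)=1$. Our main assumption is
\begin{equation}\label{eq:overlap}
Q(A)\le\rho(P(A))\qquad\text{for all Borel sets }A\subseteq\R^n .
\end{equation}
Every pair $(P,Q)$ has a smallest such $\rho$, the power curve of the Neyman--Pearson test. A stationary panel has $\rho(p)=p$. The bound $dQ/dP\le\kappa$ corresponds to $\rho(p)=\min\{1,\kappa p\}$. We allow $\rho(0)>0$, in which case part of the post-treatment period may have no precedent.

As an example, let $Z_{it}=g_i(F_t,\nu_t)$, where the $g_i$ are measurable, the factor $F_t$ has any dimension, and the noise $\nu_t$ is independent of $F_t$ with a fixed law. If the factor satisfies \eqref{eq:overlap}, then so does $Z_t$, by Jensen's inequality. A shift in the mean of Gaussian factors by a Mahalanobis distance $\mu$ gives $\rho(p)=\Phi(\Phi^{-1}(p)+\mu)$ for every $n$.

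We measure serial dependence by an integer $\ell\ge1$ with $T\beta(\ell)\le\ell$, where $\beta$ is the $\beta$-mixing coefficient. One can take $\ell=1$ for independent periods and $\ell=O(\log T)$ under exponential mixing. For now, $I$ is uniform and independent of the untreated panel. These conditions form Assumption~(A), which is stated formally in Appendix~\ref{app:proofs}. The minimax risks are
\[
R=\inf_{\hat G}\sup\E\|\hat G-G_I\|_\infty,\qquad
R_\tau=\inf_{\hat\tau}\sup\E|\hat\tau-\tau|,
\]
with suprema over all data-generating processes that satisfy Assumption~(A).

\subsection{The boosted synthetic control method}

The idea is as follows. The density ratio $dQ/dP$ gives weights on the pre-treatment periods that are right for all units at once. We cannot estimate these weights, but we can test candidate weights on one control at a time. Whenever the candidate fails on a control, the failure shows how to improve it. Overlap limits the total amount of improvement that is possible, so few units can reveal a large failure, and the treated unit is unlikely to be one of them.

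For weights $w\in[0,\infty)^{T_0}$, define
\[
F_i^w(y)=\frac12+\frac1{T_0}\sum_{t\le T_0}w_t\bigl(\one\{Z_{it}\le y\}-\half\bigr),
\qquad d_i(w)=\|F_i^w-G_i\|_\infty .
\]
If the weights average to one, $F_i^w$ is the weighted pre-treatment distribution function of unit $i$. A \emph{stump} $H$ is one leaf of a tree with a single split, that is, a set $(-\infty,y]$ or $(y,\infty)$. We have
\begin{equation}\label{eq:stump}
d_i(w)=\max_H\Bigl\{\frac1{T_1}\sum_{t>T_0}\bigl(\one\{Z_{it}\in H\}-\half\bigr)
-\frac1{T_0}\sum_{t\le T_0}w_t\bigl(\one\{Z_{it}\in H\}-\half\bigr)\Bigr\}.
\end{equation}

Let $B_k$ denote a $\mathrm{Bin}(k,\half)$ variable, and fix a \emph{schedule} $0\le c_1\le\dots\le c_n$. Every pre-treatment period starts with $V_t=0$ votes. For $i=1,2,\dots$, proceed as follows.
\begin{enumerate}[label=(\roman*)]
\item Set $w_{it}=\E[c_{1+V_t+B_{n-i}}]$, where the expectation is over $B_{n-i}$ only.
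\item If $i=I$, return $\hat G=F_i^{w_i}$ and stop.
\item Otherwise, find a stump $H_i$ attaining \eqref{eq:stump} at $w=w_i$, with a fixed rule for ties. Give one vote to each period $t\le T_0$ with $Z_{it}\in H_i$.
\end{enumerate}
The order of the units is arbitrary but must not depend on $I$. One may average $\hat G$ over random orders, as a forest averages over trees. This uses all controls and, by convexity, preserves our bounds on the expected error.

\subsubsection{Theoretical results}

Put $p_k=\Prob(B_n\ge k)$. Two quantities govern the problem:
\begin{equation}\label{eq:ab}
a_n=\frac1n\sum_{k=1}^n\rho(p_k)-\frac12,\qquad
b_M=\Bigl(\sum_{k=1}^M\bigl\{\rho(\tfrac kM)-\rho(\tfrac{k-1}M)\bigr\}^2\Bigr)^{1/2}.
\end{equation}
The first is the cost of having only $n$ units, and $b_{T_0}$ is the cost of having only $T_0$ periods to reweight. By concavity,
\begin{equation}\label{eq:b}
b_M^2\le\rho(1/M)-\rho(0)\le b_M ,
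\end{equation}
so $b_M\to0$ as $M\to\infty$. We write $\varepsilon=7\sqrt\ell\,(b_{T_0}+T_1^{-1/2})$.

\paragraph*{The minimax risk}
We can now state the main result.

\begin{theorem}\label{thm:main}
For every overlap function $\rho$ and all $n$, $T_0$, $T_1$ and $\ell$,
\[
\max\Bigl\{a_n,\ \frac{b_{T_0}}{12},\ \frac1{3\sqrt{T_1}}\Bigr\}\le R_\tau\le R\le a_n+\varepsilon .
\]
The boosted synthetic control with $c_k=\rho'(p_k)$, the right derivative, satisfies the upper bound. In particular, for fixed $n$, $\rho$ and $\ell$, both $R$ and $R_\tau$ converge to $a_n$ as $T_0,T_1\to\infty$.
\end{theorem}

\begin{remark}
The lower bounds use binary outcomes that are functions of one serially independent factor with finitely many values. A factor structure without further restrictions therefore does not reduce the risk.
\end{remark}

For instance, let probabilities at most double. With no controls the long-panel error is $a_1=0.5$, the same as that of a blind guess. With eleven controls it is $a_{12}=\binom{12}{6}2^{-13}\approx0.113$.

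For bounded $\ell$, Theorem~\ref{thm:main} shows that the risk is of order $a_n+b_{T_0}+T_1^{-1/2}$, with constants that do not depend on $\rho$. It thus tells us exactly when estimation without a model is possible.

\begin{corollary}\label{cor:iff}
Fix $\ell$, let $n\to\infty$, and let $\rho$, $T_0$ and $T_1$ depend on $n$. Each of $R$ and $R_\tau$ tends to zero if and only if
\[
\rho(e^{-\gamma n})\to0\ \text{ for every }\gamma>0,\qquad\rho(1/T_0)\to0,\qquad T_1\to\infty .
\]
\end{corollary}

If $\rho(p)=\min\{1,\kappa p\}$, the first two conditions read $\log\kappa=o(n)$ and $\kappa=o(T_0)$. For the Gaussian shift they read $\mu=o(\sqrt n)$ and $\sqrt{2\log T_0}-\mu\to\infty$. The condition on $T_0$ is familiar from importance sampling with known weights \citep{CD}. Not knowing the weights adds only the first condition, which concerns events that were exponentially rare in $n$.

The same method gives the exact answer when the change is measured by relative entropy.

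\begin{theorem}\label{thm:kl}
Replace \eqref{eq:overlap} by $\mathrm{KL}(Q\,\|\,P)\le K$, where $0<K<n\log2$. For fixed $n$, $K$ and $\ell$, both minimax risks converge as $T_0,T_1\to\infty$ to the solution $a\in(0,\half)$ of
\[
(\half+a)\log(1+2a)+(\half-a)\log(1-2a)=K/n .
\]
The limit is attained by a geometric schedule, and $a\le\sqrt{K/(2n)}$.
\end{theorem}

\paragraph*{Unknown overlap}
The schedule in Theorem~\ref{thm:main} depends on $\rho$. A single schedule does almost as well for all $\rho$ at once.

\begin{theorem}\label{thm:universal}
Let $h=\lfloor n/2\rfloor$ and $s=\lceil\sqrt n/2\rceil$. Set $c_k=0$ for $k\le h+s$ and $c_k=1/p_{k-s}$ otherwise. For every $\rho$ and $\ell$ such that Assumption~(A) holds,
\[
\E\|\hat G-G_I\|_\infty\le a_n+2n^{-1/2}+\varepsilon .
\]
\end{theorem}

We show in Lemma~\ref{lem:a} that $a_n\ge a_1/\sqrt{2n}$, where $a_1=\rho(\half)-\half$. The extra term therefore costs at most a constant factor when $a_1$ is bounded away from zero. It is of smaller order than $a_n$ when $\sqrt n\,a_n\to\infty$.

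\paragraph*{Selection of the treated unit}
Policies are seldom assigned by lottery. Fix $m\le n$ and $x>0$, and run the method as if there were only $m$ units, with the schedule of Theorem~\ref{thm:main} for $m$. Go through all $n$ units in a fixed order, but let a control vote only if its discrepancy exceeds $a_m+x$ and fewer than $m-1$ controls have voted. After $j$ controls have voted, the weights are $\E[c_{1+V_t+B_{m-1-j}}]$. Let $e_i$ be the error $\|\hat G-G_i\|_\infty$ that this variant would make if unit $i$ were treated.

\begin{theorem}\label{thm:selection}
Suppose that Assumption~(A) holds, except for its condition on $I$, and put $\eta=2\varepsilon\sqrt{\log(en)}/x$. With probability at least $1-\eta$, at most $m-1$ units have $e_i>a_m+x$. Hence, if $\Prob(I=i\mid Z_1,\dots,Z_T)\le\pi$ for all $i$, then
\[
\Prob\bigl(\|\hat G-G_I\|_\infty>a_m+x\bigr)\le(m-1)\pi+\eta .
\]
Conversely, there is an assignment mechanism with $\pi=1/m$ under which every estimator has worst-case risk at least $a_m$.
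\end{theorem}

The number of exceptional units does not grow with the donor pool. Assignment may depend in an unknown way on past and future outcomes, as long as there are enough plausible candidates for treatment, and we need not know which units they are. The case $m=1$ shows that controls cannot improve the long-panel guarantee for a unit named in advance.

\section{Inference}\label{sec:inference}

Under random assignment, placebo runs give a confidence band for $G_I$, and hence an interval for $\tau$. Draw $m=\lfloor n/2\rfloor$ controls in random order and run the method on them with a schedule for $m$ units. Let $\bar w$ be the average of the $m$ weight vectors. Compute the placebo errors $d_j(\bar w)$ of the remaining $n-m-1$ controls, and let $\hat d$ be the $\lceil(1-\alpha)(n-m)\rceil$th smallest.

\begin{theorem}\label{thm:band}
Let $1/(n-m)\le\alpha<1/2$. For every fixed panel and every schedule, if $I$ is uniform, then $\Prob(\|F_I^{\bar w}-G_I\|_\infty\le\hat d)\ge1-\alpha$. Under Assumption~(A), with the schedule of Theorem~\ref{thm:main} for $m$ units,
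\[
\E[\hat d]\le\frac2\alpha\,(3a_n+\varepsilon).
\]
Every interval for $\tau$ with coverage $1-\alpha$ under Assumption~(A) has worst-case expected half-length at least $(1-2\alpha)a_n-1/(2\sqrt{T_1})$.
\end{theorem}

The coverage statement is the usual argument of split conformal prediction \citep{VGS}. The point of the theorem is that, for fixed $\alpha$, the width has the smallest possible order in long panels.

\section{Comparing Methods}\label{sec:compare}

\subsection{Competing methods}

We call an estimator a \emph{linear synthetic control} if it imputes $Z_{It}$ by $\omega_0+\sum_{j\ne I}\omega_jZ_{jt}$, where $\omega$ is any function of $I$ and the pre-treatment data. This covers difference-in-differences, the method of \citet{ADH} and the elastic net of \citet{DI}. It does not cover methods that also fit weights to post-treatment controls, such as that of \citet{SDID}.

The \emph{regression estimator} imputes $Z_{It}$ by $f_I(Z_{-I,t})$, where $f_i$ is the conditional mean under $P$ of coordinate $i$ given the others. This is the estimator that the forest of \citet{MN} is designed to approximate.

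\subsection{Comparison}

\begin{theorem}\label{thm:compare}
The following statements hold for all $T_0$ and $T_1$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Let $M$ be the smallest power of two exceeding $n$. Under Assumption~(A), every linear synthetic control has
\[
\sup\E|\hat\tau-\tau|\ge\tfrac14\bigl(\max\{b_M,\rho(1/M)\}-M^{-1/2}\bigr).
\]
\item Let $n\ge3$ be odd. There is a serially independent binary panel with $dQ/dP\le2$ in which the regression estimator has bias greater than $1/4$, whichever unit is treated.
\end{enumerate}
\end{theorem}

By part (1), linear methods pay for a shortage of controls as heavily as all methods pay for a shortage of periods. As $n\to\infty$, they are uniformly consistent only if $\rho(1/n)\to0$. For bounded density ratios this means $\kappa=o(n)$, whereas the boosted method needs $\log\kappa=o(n)$. The cause is interaction. When $n=M-1\ge3$, each unit in the unfavorable panel is, in $\pm1$ coding, the product of two other units.

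Part (2) shows that a better regression is no remedy. In that panel the long-panel error of the boosted method is at most $a_n=O(n^{-1/2})$. There is no conflict with \citet{MN}, whose assumptions include $P=Q$. Nor is our method preferable in every setting. A correct linear model can extrapolate along a trend that leaves the pre-treatment support. In our framework such a trend means $\rho\equiv1$ and $a_n=\half$, so any success is then due to the model.

\section{Conclusion}\label{sec:conclusion}

Control units can correct for a change in the environment even when no model ties them to the treated unit. We have found exactly how well they can do so in long panels, for every overlap function and every size of the donor pool. The best method uses the controls only to decide which past periods resemble the post-treatment period. Past periods must be numerous enough for a precedent to exist, but the number of controls needed to find it is only logarithmic in its rarity. The exact constant when sampling error is comparable to $a_n$ remains open.

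\appendix
\renewcommand{\thesection}{\Alph{section}}
\numberwithin{equation}{section}

\section{Further considerations}

\subsection{Implementation}
The weights in step (i) form a table with $O(n^2)$ entries, which is filled by backward averaging. Step (iii) requires sorting $T$ numbers. One order of the units thus costs $O(n^2+nT\log T)$ operations. The function $\hat G$ is nondecreasing but may leave $[0,1]$, since the weights need not average to one. Truncating it to $[0,1]$ can only reduce the error.

\subsection{Extensions}

\paragraph*{Invalid donors}
Suppose that \eqref{eq:overlap} holds only after deleting $n_0$ unknown units, for instance because they are hit by shocks of their own. The upper bounds in Theorems~\ref{thm:main} and~\ref{thm:universal} then increase by at most $n_0/n$. To see this, construct $r$ in the proof of Lemma~\ref{lem:risk} from the remaining coordinates, and use $\E d_i(r)\le\half+\half\int r\,dP\le1$ for the deleted ones.

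\section{Proofs}\label{app:proofs}

We first state the assumptions formally.

\medskip\noindent\textbf{Assumption (A):}
\begin{enumerate}[label=(A\arabic*)]
\item The laws $P=T_0^{-1}\sum_{t\le T_0}\mathrm{Law}(Z_t)$ and $Q=T_1^{-1}\sum_{t>T_0}\mathrm{Law}(Z_t)$ satisfy \eqref{eq:overlap}.
\item We have $T\beta(\ell)\le\ell$, where
\[
\beta(\ell)=\max_t\E\sup_A\bigl|\Prob(Z_{t+\ell}\in A\mid Z_1,\dots,Z_t)-\Prob(Z_{t+\ell}\in A)\bigr|,
\]
and an empty maximum is zero.
\item The index $I$ is uniform on $\{1,\dots,n\}$ and independent of $(Z_1,\dots,Z_T)$.
\end{enumerate}

We use two results from the literature. The coupling lemma of \citet{Berbee}, applied successively along times spaced $\ell$ apart, gives independent variables $Z_t^*$ on an extended space such that $Z_t^*$ has the law of $Z_t$ and $\Prob(Z_t^*\ne Z_t)\le\beta(\ell)$. Khintchine's inequality in the form of \citet{Szarek} states that $\E|\sum_kx_k\zeta_k|\ge\|x\|_2/\sqrt2$ for independent uniform signs $\zeta_k$.

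\subsection{Risk of a general schedule}

Imagine running steps (i) and (iii) on the untreated panel for all $i=1,\dots,n$. The vector $w_i$ depends only on units $1,\dots,i-1$. Hence $d_i(w_i)$ is the error that the method makes if $I=i$. The first lemma bounds the average of these errors for an arbitrary array of numbers.

\begin{lemma}\label{lem:votes}
For every panel, every schedule and every $r\in[0,\infty)^{T_0}$,
\[
\frac1n\sum_{i=1}^nd_i(w_i)\le\frac1n\sum_{i=1}^nd_i(r)+\Psi(r),
\]
where
\[
\Psi(r)=\frac1{T_0}\sum_{t\le T_0}\Bigl[\frac1n\sum_{k=1}^n\{c_kp_k+(r_t-c_k)_+\}-\frac{r_t}2\Bigr].
\]
\end{lemma}

\begin{proof}
Let $\xi_{it}=\one\{Z_{it}\in H_i\}$ and $V_{it}=\sum_{j\le i}\xi_{jt}$. Put $\varphi(v)=\sum_{k\le v}c_k$ and $\varphi_i(v)=\E\varphi(v+B_{n-i})$. Then
\[
\varphi_{i-1}(v)=\half\{\varphi_i(v)+\varphi_i(v+1)\},\qquad
\varphi_i(v+1)-\varphi_i(v)=\E[c_{1+v+B_{n-i}}].
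\]
It follows that $\varphi_i(V_{it})-\varphi_{i-1}(V_{i-1,t})=w_{it}(\xi_{it}-\half)$. Since $\varphi_0(0)=\sum_kc_kp_k$, summing over $i$ gives
\begin{align*}
\sum_{i=1}^n(r_t-w_{it})(\xi_{it}-\half)
&=\sum_{k\le V_{nt}}(r_t-c_k)+\sum_{k=1}^nc_kp_k-\frac{nr_t}2\\
&\le\sum_{k=1}^n\{c_kp_k+(r_t-c_k)_+\}-\frac{nr_t}2 .
\end{align*}
The stump $H_i$ attains \eqref{eq:stump} for $w_i$ and is one of the candidates for $r$, so
\[
d_i(w_i)\le d_i(r)+\frac1{T_0}\sum_{t\le T_0}(r_t-w_{it})(\xi_{it}-\half).
\]
Averaging over $i$ completes the proof.
\end{proof}

We will take $r$ to be a truncated density ratio. For $c\ge0$, put $\rho^*(c)=\max_{p\in[0,1]}\{\rho(p)-cp\}$. Write $b=b_{T_0}$ and $\theta=\rho(1/T_0)$.

\begin{lemma}\label{lem:ratio}
Under \textup{(A1)} there is a bounded function $r\ge0$ on $\R^n$ such that $r\,dP\le dQ$ and, for all $c\ge0$,
\[
\int r\,dP=1-\theta,\qquad\int(r-c)_+\,dP\le\rho^*(c)-\theta+b,\qquad\int r^2\,dP\le T_0b^2 .
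\]
\end{lemma}

\begin{proof}
Let $q_k=\rho(k/T_0)-\rho((k-1)/T_0)$. Let $r^\circ$ be the density of the part of $Q$ that is absolutely continuous with respect to $P$, and put $\vartheta(c)=1-\int\min\{r^\circ,c\}\,dP$. If $A$ is the union of $\{r^\circ>c\}$ and a $P$-null set carrying the singular part, then $\vartheta(c)=Q(A)-cP(A)\le\rho^*(c)$.

We have $\rho(p)\le\theta$ for $p\le1/T_0$, and $\rho(p)\le\rho(0)+T_0q_1p$ otherwise. Thus $\vartheta(T_0q_1)\le\rho^*(T_0q_1)\le\theta$. As $\vartheta$ is continuous and $\vartheta(0)=1$, there is $L\ge0$ with $\vartheta(L)=\theta$. Set $r=\min\{r^\circ,L\}$, which gives the first claim.

For $c\le L$ we have $\int(r-c)_+dP=\vartheta(c)-\theta\le\rho^*(c)-\theta$. For $c>L$ the integral vanishes, while $\rho^*(c)\ge\rho(0)=\theta-q_1\ge\theta-b$. This proves the second claim.

Finally, if $(k-1)/T_0\le p\le k/T_0$, then $\rho(p)-cp-\theta\le\sum_{j=2}^k(q_j-c/T_0)$. Hence $\rho^*(c)-\theta\le\sum_j(q_j-c/T_0)_+$, and
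\[
\int r^2dP=2\int_0^L\!\!\int(r-c)_+\,dP\,dc\le2\sum_j\int_0^\infty(q_j-c/T_0)_+\,dc=T_0b^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sampling}
Assume \textup{(A2)}. Let $\mathcal T$ be an interval of periods, $J$ a nonempty set of units, $u\ge0$ a bounded function, and $v^2=\sum_{t\in\mathcal T}\E u(Z_t)^2$. Let $\mathcal G$ consist of the functions $z\mapsto u(z)(\one\{z_i\le y\}-\half)$ with $i\in J$ and $y\in\R$. Then
\[
\E\sup_{g\in\mathcal G}\Bigl|\sum_{t\in\mathcal T}\{g(Z_t)-\E g(Z_t)\}\Bigr|\le6v\sqrt{\ell\log(e|J|)} .
\]
The bound $6v\sqrt\ell$ holds if instead $\mathcal G$ consists of a single function with $|g|\le u/2$.
\end{lemma}

\begin{proof}
Suppose first that the $Z_t$ are independent. For a single function the left side is at most $v/2$. In the other case, symmetrization bounds it by $2\E\sup_g|\sum_t\zeta_tg(Z_t)|$. Condition on the data and put $\hat v^2=\sum_tu(Z_t)^2$. Each sum $\sum_t\zeta_tg(Z_t)$ is half the difference of two partial sums of the terms $\zeta_tu(Z_t)$, one taken in increasing order of $Z_{it}$ and one in decreasing order. Its absolute value is therefore at most the largest running maximum $S$ of $4|J|$ martingales, one for each unit, direction and sign.

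Doob's $L^2$ inequality, applied to the exponentials of these martingales, gives $\E e^{\lambda S}\le16|J|e^{\lambda^2\hat v^2/2}$ for $\lambda>0$. By Jensen's inequality and optimization over $\lambda$, we get $\E S\le\hat v\sqrt{2\log(16|J|)}$. Since $\E\hat v\le v$ and $2\sqrt{2\log16}<5$, the left side is at most $5v\sqrt{\log(e|J|)}$.

In general, split $\mathcal T$ into residue classes modulo $\ell$ and apply Berbee's coupling in each class. By Cauchy--Schwarz, the bounds for the independent copies add up to at most $5v\sqrt{\ell\log(e|J|)}$. Replacing $Z_t$ by $Z_t^*$ costs at most
\[
\sum_{t\in\mathcal T}\E\Bigl[\frac{u(Z_t)+u(Z_t^*)}2\one\{Z_t\ne Z_t^*\}\Bigr]
\le\sum_{t\in\mathcal T}\sqrt{\beta(\ell)\,\E u(Z_t)^2}\le v\sqrt{T\beta(\ell)}\le v\sqrt\ell .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:risk}
Under \textup{(A1)} and \textup{(A2)}, every schedule satisfies
\[
\frac1n\sum_{i=1}^n\E d_i(w_i)\le\mathcal A(c)+\varepsilon,\qquad
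\mathcal A(c)=\frac1n\sum_{k=1}^n\{c_kp_k+\rho^*(c_k)\}-\frac12 .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:votes} with $r_t=r(Z_t)$, where $r$ is from Lemma~\ref{lem:ratio}. That lemma gives
\begin{equation}\label{eq:psi}
\E\Psi(r)\le\mathcal A(c)+\half-\theta+b-\half(1-\theta)=\mathcal A(c)-\theta/2+b .
\end{equation}
The measure $dQ-r\,dP$ is nonnegative with mass $\theta$. Therefore
\[
|\E G_i(y)-\E F_i^r(y)|=\Bigl|\int(\one\{z_i\le y\}-\half)(dQ-r\,dP)\Bigr|\le\theta/2 ,
\]
and so
\begin{equation}\label{eq:d}
d_i(r)\le\theta/2+D_i,\qquad D_i=\|F_i^r-\E F_i^r\|_\infty+\|G_i-\E G_i\|_\infty .
\end{equation}
Use Lemma~\ref{lem:sampling} with $u=r$ before the treatment, where $v\le T_0b$, and with $u=1$ after it. This yields
\begin{equation}\label{eq:D}
\E\max_{i\in J}D_i\le6\sqrt{\ell\log(e|J|)}\,(b+T_1^{-1/2}).
\end{equation}
The claim follows from \eqref{eq:psi}--\eqref{eq:D} with $J=\{i\}$.
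\end{proof}

\subsection{The minimax risk}

The lower bounds rest on one observation. For $M\ge1$, let $q^M$ be the probability vector whose first $k$ entries sum to $\rho(k/M)$, for $k=1,\dots,M$. Its entries are nonincreasing, and $\|q^M\|_2\ge\max\{b_M,\rho(1/M)\}$. Let a factor be uniform on $M$ states before the treatment and follow any rearrangement of $q^M$ afterwards. Any $k$ states then have post-treatment probability at most $\rho(k/M)$, so every function of the factor satisfies (A1).

In all the constructions below, periods are independent given the parameters and $Y_t^1=0$. We bound the worst-case risk from below by its average over random parameters. We also use that $\E|W-x|\ge\E|W|$ for a symmetric variable $W$ and a constant $x$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Each $p_k$ lies in $(0,1)$, so $c_k=\rho'(p_k)$ defines a schedule. By concavity $\rho^*(c_k)=\rho(p_k)-c_kp_k$, and hence $\mathcal A(c)=a_n$. Now apply Lemma~\ref{lem:risk} and (A3).

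\emph{The bound $a_n$.} Let $P$ be uniform on $\{0,1\}^n$ and write $|z|=\sum_iz_i$. List the $2^n$ points in decreasing order of $|z|$ and give them the masses $q^{2^n}$. Let $Q_0$ be the average of this law over all permutations of the coordinates. Then $(P,Q_0)$ satisfies \eqref{eq:overlap}, and $Q_0(|z|\ge k)=\rho(p_k)$ for $k=1,\dots,n$. Every coordinate therefore has mean $\half+a_n$ under $Q_0$.

Draw a parameter $\sigma$ uniformly from $\{0,1\}^n$. Let $Z_t\sim P$ for $t\le T_0$, and let $Z_t=U_t+\sigma$ modulo $2$ for $t>T_0$, where $U_t\sim Q_0$. Since $P$ is invariant under adding $\sigma$, (A1) holds for every $\sigma$. The observed data do not involve $\sigma_I$. Given everything except $\sigma_I$, the counterfactual mean equals $\bar U_I=T_1^{-1}\sum_{t>T_0}U_{It}$ or $1-\bar U_I$, with equal probability. Every estimator thus has average risk at least $\E|\bar U_I-\half|\ge a_n$.

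\emph{The bound in $T_1$.} Repeat the argument with $Q_0=P$, which is allowed because $\rho(p)\ge p$. Khintchine's inequality gives $\E|\bar U_I-\half|\ge(8T_1)^{-1/2}$.

\emph{The bound in $T_0$.} Take a factor with $T_0$ states and post-treatment law $q=q^{T_0}$. Let the outcomes of the units in the different states be parameters, drawn as independent fair bits. Let $\hat q_k$ be the post-treatment frequency of state $k$, and let $N_k$ indicate that this state never occurs before the treatment. The bits of unit $I$ in such states are independent of the data and of the factor path. By Khintchine's and Jensen's inequalities, the average risk is at least
\[
\frac12\E\Bigl|\sum_kN_k\hat q_k\zeta_k\Bigr|\ge\frac{\E\|(N_k\hat q_k)_k\|_2}{2\sqrt2}
\ge\frac{(1-1/T_0)^{T_0}\|q\|_2}{2\sqrt2}\ge\frac{b_{T_0}}{8\sqrt2}\ge\frac{b_{T_0}}{12}.\qedhere
\]
\end{proof}

Since $\sum_kp_k=n/2$, we can write
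\begin{equation}\label{eq:na}
na_n=\sum_{k=1}^n\{\rho(p_k)-p_k\},
\end{equation}
where all terms are nonnegative.

\begin{lemma}\label{lem:a}
The sequence $na_n$ is nondecreasing, and $a_n\ge a_1/\sqrt{2n}$.
\end{lemma}

\begin{proof}
With $p_0=1$ and $p_{n+1}=0$, we have $\Prob(B_{n+1}\ge k)=\half(p_{k-1}+p_k)$. Concavity gives $\sum_{k=1}^{n+1}\rho(\Prob(B_{n+1}\ge k))\ge\sum_{k=1}^n\rho(p_k)+\half$, which is the first claim. It also gives $\rho(p)-p\ge2a_1\min\{p,1-p\}$. The second claim follows from \eqref{eq:na}, because $\sum_k\min\{p_k,1-p_k\}=\E|B_n-n/2|\ge\sqrt{n/8}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Hoeffding's inequality gives $p_k\le e^{-2nx^2}$ for $k\ge(\half+x)n$. Hence $a_n\le x+\rho(e^{-2nx^2})$ for every $x>0$. Conversely, given $\gamma>0$, Stirling's formula provides $x\in(0,\half)$ such that $p_k\ge e^{-\gamma n}$ for all $k\le(\half+x)n$ and all large $n$. Keeping the terms with $n/2<k\le(\half+x)n$ in \eqref{eq:na}, we get
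\[
na_n\ge(xn-1)\rho(e^{-\gamma n})-\sum_{k>n/2}p_k ,
\]
where the last sum is $O(\sqrt n)$. So $a_n\to0$ if and only if the first condition holds. In that case $\rho(0)\to0$, and by \eqref{eq:b} we have $b_{T_0}\to0$ if and only if $\rho(1/T_0)\to0$. The result now follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
For the lower bound, use the first construction in the proof of Theorem~\ref{thm:main}, with $Q_0$ the law of $n$ independent Bernoulli$(\half+a)$ variables. Its relative entropy with respect to $P$ is $K$.

For the upper bound, put $\lambda=\log\{(1+2a)/(1-2a)\}$ and $\Lambda=(1+e^\lambda)/2$, so that $K/n=\lambda(\half+a)-\log\Lambda$. Let $\psi(v)=e^{\lambda v}/(\lambda\Lambda^n)$ and $c_k=\psi(k)-\psi(k-1)$. As the $c_k$ are increasing, for every $x\ge0$ we have
\begin{equation}\label{eq:conj}
\begin{aligned}
\sum_{k=1}^n\{c_kp_k+(x-c_k)_+\}&=\E\psi(B_n)+\max_{v=0,\dots,n}\{xv-\psi(v)\}\\
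&\le\frac{1-x+x\log x+nx\log\Lambda}\lambda .
\end{aligned}
\end{equation}
Given $P$ and $Q$, let $r=dQ/dP$ and $\rho(p)=\inf_{c\ge0}\{cp+\int(r-c)_+dP\}$. This is an overlap function that satisfies \eqref{eq:overlap}, and $\rho^*(c)\le\int(r-c)_+dP$. Integrating \eqref{eq:conj} at $x=r$ gives $\mathcal A(c)\le(K+n\log\Lambda)/(n\lambda)-\half=a$. Moreover, the choice $c=\sqrt{T_0}$ in the definition of $\rho$ shows that
\[
b_{T_0}^2\le\rho(1/T_0)\le T_0^{-1/2}+\frac{2(K+1)}{\log T_0},
\]
because $\int r(\log r)_+dP\le K+1$. Thus $\varepsilon\to0$ uniformly over the class, and Lemma~\ref{lem:risk} gives the upper bound. The estimate for $a$ is Pinsker's inequality.
\end{proof}

\subsection{Unknown overlap, selection and inference}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By Lemma~\ref{lem:risk}, it suffices to show $\mathcal A(c)\le a_n+2/\sqrt n$. This is clear for $n=1$, so let $n\ge2$. We have $\rho^*(0)=1$. Also $\rho^*(1/p_j)\le\rho(p_j)$, since $\rho(p)-p/p_j\le0$ for $p\ge p_j$. With $p_k=0$ for $k>n$, these facts and \eqref{eq:na} give
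\begin{align*}
n\mathcal A(c)&\le h+s-\frac n2+\sum_{j=h+1}^n\Bigl\{\rho(p_j)+\frac{p_{j+s}}{p_j}\Bigr\}\\
&\le na_n+s+\sum_{j=1}^h(1-p_j)+\sum_{j=h+1}^n\frac{p_{j+s}}{p_j}.
\end{align*}
The first sum in the last line equals $\E(h-B_n)_+\le\half\E|B_n-n/2|\le\sqrt n/4$. For $n\ge k\ge j>h$,
\[
\frac{\Prob(B_n=k+1)}{\Prob(B_n=k)}\le\frac{n-j}j\le e^{-2(2j-n)/n},
\]
where we used $(1-x)/(1+x)\le e^{-2x}$ on $[0,1]$. With $\lambda=2s/n$, it follows that $p_{j+s}/p_j\le e^{-\lambda(2j-n)}$. The second sum is therefore at most
\[
e^{-\lambda}+e^{-3\lambda}+\dots=\frac1{2\sinh\lambda}\le\frac n{4s}\le\frac{\sqrt n}2 .
\]
Since $s\le\sqrt n/2+1$, we obtain $n\mathcal A(c)\le na_n+\frac54\sqrt n+1\le na_n+2\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
We count the large errors, as in the mistake-bound argument of \citet{HR}. Run the variant on the whole untreated panel. Let $\Psi$ be defined with $m$ in place of $n$, take $r$ from Lemma~\ref{lem:ratio}, and put
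\[
W=b+\max_{i\le n}D_i+|\Psi(r)-\E\Psi(r)| .
\]
Up to a constant, $\Psi(r)$ is the pre-treatment average of a function $g(Z_t)$ with $|g|\le r/2$. Lemma~\ref{lem:sampling} and \eqref{eq:D} thus give
\[
\E W\le13\sqrt{\ell\log(en)}\,(b+T_1^{-1/2})\le2\varepsilon\sqrt{\log(en)} .
\]
Suppose that at least $m$ units have $e_i>a_m+x$. On the first $m$ of them, the weights are those of the original method applied to these units alone. Lemma~\ref{lem:votes} holds for every array, so it applies although the units were selected by the data. Together with \eqref{eq:psi} and \eqref{eq:d}, it yields
\[
a_m+x<\max_id_i(r)+\Psi(r)\le a_m+W .
\]
By Markov's inequality this has probability at most $\eta$. The bound for the treated unit follows by conditioning on the panel.

For the converse, use the first construction in the proof of Theorem~\ref{thm:main} on $m$ units, draw $I$ uniformly from these units, and set all other outcomes to zero.
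\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Let $n'=n-m$ and $k=\lceil(1-\alpha)n'\rceil$, so that $n'-k=\lfloor\alpha n'\rfloor\ge\alpha n'/2$. Given the panel and the training units $i_1,\dots,i_m$, the index $I$ is uniform on the other $n'$ units. At most $n'-k$ of these have an error that strictly exceeds $k$ of the others. This proves the coverage statement.

At least $n'-k$ placebo errors are $\hat d$ or more, so $(n'-k)\E\hat d\le n'\,\E d_I(\bar w)$. The $j$th weight vector $w_j$ depends only on the units $i_1,\dots,i_{j-1}$. Given these units and the panel, $I$ and $i_j$ have the same distribution. Convexity, Lemma~\ref{lem:risk} applied to the training units, and Lemma~\ref{lem:a} now give
\[
\E d_I(\bar w)\le\frac1m\sum_{j=1}^m\E d_{i_j}(w_j)\le a_m+\varepsilon\le3a_n+\varepsilon .
\]

For the lower bound, return to the first construction in the proof of Theorem~\ref{thm:main}. By symmetry in $\sigma_I$, a valid interval contains each of the two candidate values of $\tau$ with probability at least $1-\alpha$. It contains both with probability at least $1-2\alpha$, and its half-length is then at least $|\bar U_I-\half|\ge a_n-|\bar U_I-\E\bar U_I|$. It remains to note that $\E|\bar U_I-\E\bar U_I|\le1/(2\sqrt{T_1})$.
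\end{proof}

\subsection{Competing methods}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
(1) Let $\chi_1,\dots,\chi_n$ be distinct nonconstant rows of the Sylvester--Hadamard matrix of order $M$. These are $\pm1$-valued functions on $M$ states, orthogonal to each other and to the constants. Put $Z_{it}=\{1+\chi_i(F_t)\}/2$. Before the treatment, $F_t$ is uniform. Afterwards, $F_t=\Pi(K_t)$, where $K_t$ has law $q=q^M$ and the parameter $\Pi$ is a uniform random permutation.

Condition on $I$ and the pre-treatment data. This fixes $\omega$ and does not affect $\Pi$. The error $\hat\tau-\tau$ is the post-treatment average of
\[
\half\Bigl\{\chi_I(F_t)-\sum_{j\ne I}\omega_j\chi_j(F_t)\Bigr\}-C
\]
for a constant $C$. Let $s_k=\chi_I(\Pi(k))$. Given $s_1,\dots,s_M$, the state $\Pi(k)$ is uniform on $\{\chi_I=s_k\}$, where each $\chi_j$ with $j\ne I$ has mean zero. By Jensen's inequality and symmetry, the risk is at least
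\[
\E\Bigl|\half\sum_kq_ks_k-C\Bigr|\ge\half\E\Bigl|\sum_kq_ks_k\Bigr| .
\]
The vector $s$ is uniform among sign vectors with sum zero. We can generate it by drawing a uniform perfect matching $k\leftrightarrow k'$ and giving opposite signs to the members of each pair, independently across pairs. Note that $\E[q_k-q_{k'}]=\frac M{M-1}(q_k-1/M)$. Khintchine's and Jensen's inequalities therefore give
\[
\E\Bigl|\sum_kq_ks_k\Bigr|\ge\half\E\|(q_k-q_{k'})_k\|_2\ge\half\|(q_k-1/M)_k\|_2\ge\half\bigl(\|q\|_2-M^{-1/2}\bigr).
\]

(2) Write $n=2k+1$. Let $P$ be uniform on the points $z\in\{0,1\}^n$ with $|z|\in\{k,k+1\}$, and let $Q$ be uniform on those with $|z|=k+1$. The two layers have the same size, so $dQ/dP\le2$. The regression function $f_i$ equals $\half$ when the other coordinates sum to $k$, and it equals $0$ when they sum to $k+1$. Under $Q$ we thus have $f_i(z_{-i})=z_i/2$. The bias is
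\[
\int\{z_i-f_i(z_{-i})\}\,dQ=\frac{k+1}{2n}>\frac14
\]
for every $i$.
\end{proof}

\end{document}
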